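\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\rk}{\rho_n^{(r)}}
\newcommand{\Proof}{\noindent\textbf{Proof. }}
\newcommand{\Halmos}{\hfill$\square$\medskip}
\DeclareMathOperator{\sign}{sign}

\title{Low-rank approaches to concentration inequalities:\\
rank $r$ proves a fraction $1-1/r$ of the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

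\begin{abstract}
Tail bounds for sums of independent random variables are usually proved by dominating the indicator of the tail event by a product of univariate functions. This paper determines how much of the optimal bound can be proved with a sum of $r$ such products, that is, with an upper function of tensor rank $r$.

We first show that, under arbitrary constraints on the marginals, rank $r$ proves the bound $\rho^{1-1/r-o(1)}$ whenever the optimal bound $\rho$ is superpolynomially small in the number of variables. In Hoeffding's setting, the guarantee is uniform in the number of variables. Second, we show that the fraction $1-1/r$ is optimal for every $r$, even if the products have arbitrary signs. In particular, the best single product can give a bound close to one for an event of vanishing probability.
\end{abstract}

\noindent\textbf{Subject classifications:} 60E15, 60F10, 15A69, 90C26.

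\section*{Introduction.}

A concentration inequality turns partial information on independent random variables $X_1,\ldots,X_n$ into a bound on the tail of their sum. Suppose that $X_i$ takes its values in a Borel set $\X_i\subset\R$, and that its distribution lies in a nonempty set $\Px_i$. Typically, $\Px_i$ is defined by moment conditions $\E[g_i(X_i)]=\mu_i$. With $\X=\X_1\times\cdots\times\X_n$ and $S=\{x\in\X,\ \sum_i x_i\geqslant s\}$, the optimal bound is
\begin{equation}\label{eq:rho}
\rho_n=\sup_{\forall i,\,p_i\in\Px_i}\int_{\X}\one_S(x)\,dp_1(x_1)\cdots dp_n(x_n).
\end{equation}
Without independence, such problems are handled by duality and semidefinite programming \citep{Isii,BP,Lasserre}. With independence, they are nonconvex. \citet{MTB} proposed to fix a family $\mathcal H$ of upper functions and to solve
\begin{equation}\label{eq:H}
\rho_n^{\mathcal H}=\inf_{H\in\mathcal H}\ \sup_{\forall i,\,p_i\in\Px_i}\int_{\X}H(x)\,dp_1(x_1)\cdots dp_n(x_n)
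\quad\text{such that}\quad H\geqslant\one_S\ \text{on }\X .
\end{equation}
Their variational bound $\rho_n^{\rm var}$ uses all product-functions $\prod_i u_i(x_i)$, and thereby refines the Cram\'er--Chernoff method. Their feature-based formulation allows a general tensor in univariate features. They observe that $\rho_n^{\rm var}$ matches the large deviation rate for identically distributed variables in $[0,1]$, but give no general guarantee for either family.

Upper functions with a few terms have a long history. \citet{FN} add a term for large summands to a truncated exponential. For i.i.d.\ variables with a known distribution, \citet{HK} construct a quantity $F$ of this type such that $cF^2\leqslant\Prob(\sum_iX_i\geqslant s)\leqslant2F$, with a universal $c>0$, and show that both sides can be attained. Their bound thus proves one half of the exponent. \citet{KN} approximate quantiles of symmetric sums up to constant factors, which does not determine the exponent at a given threshold. In rare-event simulation, mixtures of exponential tilts go back to \citet{SB}, and a single state-independent change of measure is known to be inefficient for heavy tails \citep{BJZ}. Finally, work on limited independence measures an upper function by its degree rather than by its number of terms \citep{SSS,GOWZ,SSV}.

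\paragraph{Research questions and assumptions.}
Product-functions are the tensors of rank one, so the rank interpolates between the two formulations of \citet{MTB}. We denote by $\rk$ the value of Problem~\eqref{eq:H} over the functions of \emph{rank at most $r$},
\begin{equation}\label{eq:rank}
H(x)=\sum_{j=1}^r\prod_{i=1}^n u_{ji}(x_i),
\end{equation}
where the $u_{ji}$ are real Borel functions of arbitrary sign. Then $\rho_n\leqslant\rho_n^{(r+1)}\leqslant\rk\leqslant1$, and $\rho_n^{(1)}=\rho_n^{\rm var}$ when the univariate moment problems satisfy strong duality. We assume $0<\rho_n<1$ and call
\[
L=\log(1/\rho_n)
\]
the \emph{exponent}. Which fraction of $L$ can always be proved with rank $r$? To our knowledge, this question has not been considered before.

We speak of \emph{Hoeffding's setting} when the $\X_i$ are compact intervals, possibly of different lengths as in \citet{Hoeffding}, and $\mu_i$ is interior to $\X_i$. The means are either \emph{prescribed} ($\E[X_i]=\mu_i$) or \emph{upper bounded} ($\E[X_i]\leqslant\mu_i$). Both versions have the same $\rho_n$, since moving mass to the right endpoint only increases the tail. The value $\rk$ is at least as large in the second version.

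\paragraph{Contributions.}
We show that the answer is $1-1/r$.
\begin{enumerate}
\item For arbitrary sets $\Px_i$, we construct $r$ nonnegative product-functions proving
\[
\rk\leqslant\rho_n^{1-1/r}\exp\Big(5\sqrt{L\log(22n(1+L))}\Big)
\]
(Theorem~\ref{th:general}). The last factor is $e^{o(L)}$ when $L/\log(2n)\to\infty$, and this condition cannot be dropped in general (Proposition~\ref{prop:n}).
\item In Hoeffding's setting, $\rho_n^{\rm var}$ can tend to one while $\rho_n$ tends to zero (Proposition~\ref{prop:one}). However, $\rk\leqslant\rho_n^{1-1/r-o(1)}$ as $\rho_n\to0$, uniformly in $n$, the intervals, the means and the threshold (Theorem~\ref{th:free}).
\item For every $r$, there are instances of Hoeffding's setting with upper bounded means such that $L\to\infty$ and $\rk\geqslant c_rL^{-3}\rho_n^{1-1/r}$ (Theorem~\ref{th:lower}). Since signs are free in~\eqref{eq:rank}, this covers every choice of features and every cancellation between terms. With prescribed means, the fraction lost in the worst case lies between $1/(8r)$ and $1/r$.
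\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:upper} constructs the upper functions and treats arbitrary constraints. Section~\ref{sec:hoeffding} specializes to Hoeffding's setting, first with one product-function and then with $r$ of them. Section~\ref{sec:lower} proves the matching lower bounds. Two proofs are deferred to the appendices.

\section{A low-rank approach based on truncated exponentials.}\label{sec:upper}

As in \citet{FN}, we separate ordinary values from large ones. An ordinary value is weighted by an exponential. A large value is weighted by the inverse of its tail probability, as in Fisher's combination of $p$-values and their calibration into $e$-values \citep{VW}. The second weight has no parameter, so it can be shared by all $r$ terms. Only the exponential parameter has to be discretized.

\subsection{Selecting $r$ exponential parameters.}

Fix $\tau>0$ and, for each $i$, a half-line $\B_i$ of \emph{large values}, equal to $(b_i,\infty)$ or $[b_i,\infty)$. For $\lambda\in[0,\infty]$, with the convention $\infty\cdot0=0$, define
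\begin{equation}\label{eq:Lambda}
\Lambda_i(\lambda)=\max\Big\{-\tau,\ \log\sup_{p_i\in\Px_i}\E_{p_i}\big[e^{\lambda\min(X_i-b_i,0)}\big]\Big\}.
\end{equation}
This function is nonincreasing, takes its values in $[-\tau,0]$ and vanishes at $0$. It is convex and continuous on $[0,\infty)$. For $x\in\X$, let $J=J(x)=\{i,\ x_i\in\B_i\}$, let $A=A(x)$ be its complement, and set
\[
\Phi_\lambda(x)=\sum_{i\in A}\big\{\lambda(x_i-b_i)-\Lambda_i(\lambda)\big\},\qquad
I(x)=\sup_{\lambda\in[0,\infty]}\Phi_\lambda(x)\geqslant0 .
\]
Thus $I(x)$ is the Chernoff exponent of the ordinary coordinates. Lemma~\ref{lem:grid} provides one grid of parameters which suits all sets $A$ simultaneously.

\begin{lemma}\label{lem:grid}
Let $d>0$. There is a set $G\subset[0,\infty]$ of at most $r$ points, containing $0$, such that
\[
\forall x\in\X,\quad\max_{\lambda\in G}\Phi_\lambda(x)\geqslant\min\big\{I(x)-d,\ (r-1)d-\tau|J(x)|\big\}.
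\]
\end{lemma}
\Proof
For $m\leqslant0$, let $\Lambda_i^\star(m)=\sup_{0\leqslant\lambda<\infty}\{\lambda m-\Lambda_i(\lambda)\}$. This is a nondecreasing function with values in $[0,\tau]$. For $0<\lambda<\infty$ and $t\in[0,1]$, consider the subgradients $m_i(\lambda,t)=(1-t)\Lambda_i'(\lambda-)+t\Lambda_i'(\lambda+)\leqslant0$, which are nondecreasing in the lexicographic order of $(\lambda,t)$. Let
\[
K(\lambda,t)=\sum_{i=1}^n\Lambda_i^\star(m_i(\lambda,t))=\sum_{i=1}^n\{\lambda m_i(\lambda,t)-\Lambda_i(\lambda)\}.
\]
As $\lambda\to0$, we have $0\leqslant K\leqslant-\sum_i\Lambda_i(\lambda)\to0$. As $\lambda\to\infty$, we have $0\geqslant\lambda m_i\geqslant2(\Lambda_i(\lambda)-\Lambda_i(\lambda/2))\to0$, so that $K\to K_\infty=\sum_i\Lambda_i^\star(0)$. The parameter $t$ fills the jumps of the derivatives, hence $K$ takes every value in $(0,K_\infty)$.

We now define at most $r$ levels. Level $0$ has $\lambda_0=0$ and $k_{i0}=0$. For $1\leqslant j\leqslant r-1$ with $jd<K_\infty$, choose $(\lambda_j,t_j)$ with $K(\lambda_j,t_j)=jd$, and set $m_{ij}=m_i(\lambda_j,t_j)$. At the first $j\in\{1,\ldots,r-1\}$ with $jd\geqslant K_\infty$, if any, set $\lambda_j=\infty$ and $m_{ij}=0$, and stop. Let $k_{ij}=\Lambda_i^\star(m_{ij})$ for $j\geqslant1$, and let $G$ be the set of the $\lambda_j$. The increments $k_{i,j+1}-k_{ij}$ are nonnegative, and their sum over $i$ is at most $d$.

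Given $x$, put $y=\sum_{i\in A}(x_i-b_i)\leqslant0$. Let $j\geqslant1$ be the last level such that $y\geqslant\sum_{i\in A}m_{ij}$, and let $j=0$ if there is none. If $\lambda_j=\infty$, then $x_i=b_i$ on $A$ and $\Phi_\infty(x)=I(x)$. Otherwise, $\Phi_{\lambda_j}(x)\geqslant\sum_{i\in A}k_{ij}$. If $j=r-1$, this sum is at least $(r-1)d-\tau|J|$. If $j<r-1$, then $y<\sum_{i\in A}m_{i,j+1}\leqslant0$. Hence $\Phi_\infty(x)=-\infty$, and $I(x)\leqslant\sum_{i\in A}k_{i,j+1}\leqslant\sum_{i\in A}k_{ij}+d$.
\Halmos

We next attach a score to each large value, and assemble the upper function.

\begin{proposition}\label{prop:assemble}
Let $0<\kappa\leqslant\tau$ and $\Delta\geqslant0$. Assume that Borel scores $c_i:\B_i\cap\X_i\to[\tau,\infty)$ satisfy
\begin{align}
&\sum_{i=1}^n\sup_{p_i\in\Px_i}\E_{p_i}\big[e^{c_i(X_i)}\one_{X_i\in\B_i}\big]\leqslant e^\kappa,\label{eq:a}\\
&\forall x\in S,\quad I(x)+\sum_{i\in J(x)}c_i(x_i)\geqslant L-\Delta.\label{eq:b}
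\end{align}
Then, for every $r\geqslant1$,
\[
\log\rk\leqslant-(1-1/r)L+\Delta+\kappa L/\tau+2+\log(1+L).
\]
\end{proposition}
\Proof
Take $G$ from Lemma~\ref{lem:grid} with $d=L/r$. For $\lambda\in G$, let $U_\lambda(x)=\prod_iu_{\lambda i}(x_i)$, where
\[
u_{\lambda i}(x_i)=
\begin{cases}
\exp\big(\lambda(x_i-b_i)-\Lambda_i(\lambda)\big)&\text{if }x_i\notin\B_i,\\
\exp\big(c_i(x_i)-\kappa\big)&\text{if }x_i\in\B_i.
\end{cases}
\]
By~\eqref{eq:Lambda} and~\eqref{eq:a}, $\E_{p_i}[u_{\lambda i}]\leqslant1+\varepsilon_i$ with $\sum_i\varepsilon_i\leqslant1$. Thus $\E[U_\lambda]\leqslant e$ for all feasible distributions.

Let $x\in S$, $\Phi=\max_{\lambda\in G}\Phi_\lambda(x)\geqslant0$ and $c=\sum_{i\in J}c_i(x_i)\geqslant\tau|J|$. Lemma~\ref{lem:grid} and~\eqref{eq:b} give $\Phi+c\geqslant(1-1/r)L-\Delta$. Therefore,
\[
\max_{\lambda\in G}\log U_\lambda(x)=\Phi+c-\kappa|J|\geqslant\Big(1-\frac\kappa\tau\Big)(\Phi+c)\geqslant\Big(1-\frac1r\Big)L-\Delta-\frac{\kappa L}\tau=:\Theta.
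\]
So $H=e^{-\Theta}\sum_{\lambda\in G}U_\lambda$ dominates $\one_S$, and $\rk\leqslant re^{1-\Theta}$. This proves the claim for $r\leqslant\lceil L\rceil$. For larger $r$, we use rank $\lceil L\rceil$, which lowers $\Theta$ by at most one.
\Halmos

\subsection{A guarantee for arbitrary constraints.}

Let $T_i(z)=\sup_{p_i\in\Px_i}p_i([z,\infty))$. For $0<\tau<L$, we choose
\begin{equation}\label{eq:large}
\B_i=\{z\in\R,\ T_i(z)<e^{-\tau}\}.
\end{equation}
This is a half-line with a finite endpoint $b_i$. Indeed, $T_i$ is nonincreasing and tends to $1$ at $-\infty$, while $T_i\geqslant e^{-\tau}$ on all of $\R$ would imply $\rho_n\geqslant e^{-\tau}$. Since $T_i\geqslant e^{-\tau}$ to the left of $b_i$, the cutoff $-\tau$ in~\eqref{eq:Lambda} is inactive for finite $\lambda$. Lemma~\ref{lem:reverse} reverses the Chernoff bound by Cram\'er's change of measure, which we center at a median.

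\begin{lemma}\label{lem:reverse}
Let $\log(8en)\leqslant\tau<L$ and let $\B_i$ be defined in~\eqref{eq:large}. For all $x\in\X$, with $A=A(x)$,
\[
\sup_{\forall i,\,p_i\in\Px_i}\Prob\Big(\sum_{i\in A}X_i\geqslant\sum_{i\in A}x_i\Big)\geqslant e^{-I(x)-3\tau}.
\]
\end{lemma}
\Proof
Replacing each $\Px_i$ by its convex hull changes none of the suprema, so we assume that $\Px_i$ is convex. Let $y=\sum_{i\in A}(x_i-b_i)$. If $y=0$, the left-hand side is at least $\prod_{i\in A}T_i(b_i)=e^{-\Phi_\infty(x)}$. Assume now that $y<0$, and put $Y_i=\min(X_i-b_i,0)$ and $\Sigma=\sum_{i\in A}Y_i$.

For $0<\lambda<\infty$, call $p=(p_i)_{i\in A}$ \emph{admissible} if $M_i=\E_{p_i}[e^{\lambda Y_i}]>e^{\Lambda_i(\lambda)-1/n}$ for all $i\in A$. Let $q$ be the product distribution with density $e^{\lambda\Sigma}/\prod_{i\in A}M_i$ with respect to $\bigotimes_{i\in A}p_i$, and let $\psi(\lambda,p)=q(\Sigma\geqslant y)$.

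Suppose first that $\psi\neq1/2$ on all admissible pairs. For fixed $\lambda$, the admissible tuples form a nonempty convex set, and $\psi$ is continuous along segments. So the sign of $\psi-1/2$ depends only on $\lambda$. For fixed $p$, admissibility is an open condition on $\lambda$, and $\psi$ is continuous in $\lambda$. So this sign is locally constant, hence constant. It is positive, because $1-\psi\leqslant e^{\lambda y+n\tau+1}\to0$ as $\lambda\to\infty$. Any fixed $p$ is admissible for small $\lambda$, and letting $\lambda\to0$ gives $\Prob_p(\Sigma\geqslant y)\geqslant1/2$. This implies the claim.

Otherwise, fix an admissible pair with $\psi=1/2$, and draw $Y,Y'$ independently under $q$. We have $q(\lambda Y_i<-2\tau)\leqslant e^{-2\tau}/M_i\leqslant e^{1-\tau}\leqslant1/(8n)$. So, with probability at least $1/4-1/8$, we have both $\sum_iY_i<y\leqslant\sum_iY_i'$ and $Y_i\geqslant-2\tau/\lambda$ for all $i$. On this event, replace the $Y_i$ by the $Y_i'$ one at a time. Each step raises the sum by at most $2\tau/\lambda$, so one of the $|A|$ resulting vectors has its sum in $[y,y+2\tau/\lambda]$. Each of these vectors is distributed as $Y$. Hence $q(y\leqslant\Sigma\leqslant y+2\tau/\lambda)\geqslant1/(8n)$, and
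\[
\Prob_p(\Sigma\geqslant y)\geqslant\frac{e^{-\lambda y-2\tau}}{8n}\prod_{i\in A}M_i\geqslant\frac{e^{-\Phi_\lambda(x)-2\tau}}{8en}\geqslant e^{-I(x)-3\tau}.
\]
We conclude since $X_i-b_i\geqslant Y_i$.
\Halmos

\begin{theorem}\label{th:general}
For all sets $\Px_1,\ldots,\Px_n$, every threshold with $0<\rho_n<1$, and every $r\geqslant1$,
\[
\rk\leqslant\rho_n^{1-1/r}\exp\Big(5\sqrt{L\log(22n(1+L))}\Big).
\]
\end{theorem}
\Proof
Let $\kappa=\log(22n(1+L))$ and $\tau=\sqrt{\kappa L}$. If $L\leqslant\kappa$, the right-hand side exceeds one. Otherwise $\log(8en)\leqslant\kappa<\tau<L$, and we use~\eqref{eq:large} with the scores $c_i=\min\{L,-\log T_i\}$.

For $p_i\in\Px_i$ and $a>0$, the set $\{T_i\leqslant a\}$ is an increasing union of half-lines $[z,\infty)$ of $p_i$-measure at most $a$. So $p_i(T_i\leqslant a)\leqslant a$, and $\E_{p_i}[e^{c_i}]\leqslant\int_0^{e^L}\min(1,1/v)\,dv=1+L$. This gives~\eqref{eq:a}.

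For $x\in S$, independence and Lemma~\ref{lem:reverse} give $\rho_n\geqslant e^{-I(x)-3\tau}\prod_{i\in J}T_i(x_i)$. This is~\eqref{eq:b} with $\Delta=3\tau$, unless a score equals $L$, in which case~\eqref{eq:b} is immediate. Proposition~\ref{prop:assemble} concludes, as $\kappa L/\tau=\tau$ and $2+\log(1+L)\leqslant\tau$.
\Halmos

\begin{remark}
Suppose that $\Px_i$ is defined by $\E[g_i(X_i)]=\mu_i$, with $\mu_i$ interior to the set of achievable moments. For bounded Borel $u$, strong duality \citep{Isii} states that $\sup_{p_i}\E_{p_i}[u]=\inf\{\alpha+\beta^\top\mu_i,\ \alpha+\beta^\top g_i\geqslant u\}$. Our factors are bounded and nonnegative, so each may be replaced by such a majorant. Theorem~\ref{th:general} then holds for the family $\sum_{j\leqslant r}\prod_i(\alpha_{ji}+\beta_{ji}^\top g_i(x_i))$, whose expectations are explicit.
\end{remark}

The theorem proves the fraction $1-1/r$ once $L$ is large compared with $\log n$. Proposition~\ref{prop:n} shows that rank $r$ may prove nothing when $L$ is of order $(\log n)/(r+1)$.

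\begin{proposition}\label{prop:n}
For all integers $r\geqslant1$ and $T\geqslant2$, there is an instance with $n\leqslant(3T)^{r+1}$, three-point sets $\X_i$ and constraints $\E[X_i]=0$, such that $\rho_n=1/T$ and $\rk\geqslant1/(2e)$.
\end{proposition}
\Proof See Appendix~\ref{app:n}.\Halmos

We have obtained a guarantee for all constraints, at the price of a dependence on $n$. The next section removes this dependence for bounded variables with first-order moment conditions.

\section{Application to Hoeffding's setting.}\label{sec:hoeffding}

\subsection{One product-function: a bound that tends to one.}

Theorem~\ref{th:general} is empty for $r=1$. The following example shows that no guarantee is possible in that case. Its tail event can occur in two ways: many variables all avoid a small loss, or one variable makes a large jump.

\begin{proposition}\label{prop:one}
Let $\ell\geqslant2$ be an integer. Consider $\ell^3$ variables $X_i\in[-1,0]$ with prescribed mean $-\ell^{-2}$, one variable $Y\in[0,\ell^3]$ with prescribed mean $\ell^3e^{-\ell}$, and the threshold $s=0$. Then
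\[
\rho_n\leqslant\rho_n^{(2)}\leqslant2(1+\ell^3)e^{-\ell},\qquad\text{whereas}\qquad\rho_n^{\rm var}\geqslant(1-e^{-\ell})e^{-1/\ell}.
\]
\end{proposition}
\Proof
Let $\eta=\ell^{-2}$. On $S$, either $y\geqslant1/2$ or $\prod_i(1+x_i)\geqslant1+\sum_ix_i\geqslant1/2$. So $2\prod_i(1+x_i)+2y$ dominates $\one_S$, which gives the first bound.

Now let $H=u(y)\prod_iv_i(x_i)\geqslant\one_S$. We may take the factors nonnegative. Under the feasible distributions carried by the endpoints, the arithmetic--geometric mean inequality gives $\E[v_i]\geqslant v_i(0)^{1-\eta}v_i(-1)^\eta$. Moreover, $\E[u]\geqslant\big((1-e^{-\ell})u(0)\big)^{1-\eta}\big(e^{-\ell}u(\ell^3)\big)^\eta$. Hence
\[
\E[H]\geqslant(1-e^{-\ell})e^{-\eta\ell}\,H(0,\ldots,0,0)^{1-\eta}\,H(-1,\ldots,-1,\ell^3)^\eta,
\]
and both points belong to $S$.
\Halmos

\subsection{Generalization to $r$ product-functions: a dimension-free guarantee.}

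The factor $n$ in Theorem~\ref{th:general} arises mainly because each variable is scored separately in~\eqref{eq:a}. In Hoeffding's setting, a jump of one variable can be reproduced by any unused variable whose range is long enough. Pooling the variables in the scores then gives a bound that does not involve $n$.

\begin{theorem}\label{th:free}
There is a universal constant $C$ such that, in Hoeffding's setting with prescribed or upper bounded means, for all $n$ and $r$,
\[
\rk\leqslant C\rho_n^{1-1/r}\exp\big(CL^{2/3}\log^{1/3}(2+L)\big).
\]
\end{theorem}
\Proof See Appendix~\ref{app:free}.\Halmos

Thus, as $L\to\infty$, one product-function may prove none of the exponent, while two prove at least one half of it and three at least two thirds. We now show that these fractions cannot be improved.

\section{A substitution approach to lower bounds.}\label{sec:lower}

The terms of~\eqref{eq:rank} can be much larger than their sum, so they cannot be bounded one by one. We instead adapt the substitution method of algebraic complexity \citep{Pan,AFT}, which removes a term by taking a linear combination of slices of the tensor. That method concerns exact identities. Here only an inequality on $H$ is known, and the size of each combination must be controlled.

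\subsection{A worst-case instance.}

We nest $r$ copies of the example of Proposition~\ref{prop:one} at different scales. Fix positive integers $\ell,M,N$. Let $n_0=MN$, $W=16n_0$ and $\eta=1-e^{-\ell/n_0}$, and assume $e^\ell\geqslant2W$. The threshold is $s=0$, and there are $n=r(n_0+1)$ variables of two kinds.
\begin{itemize}
\item For $k=1,\ldots,r$, \emph{group} $k$ consists of $M$ \emph{blocks} of $N$ variables in $[-W^{-k},0]$, with $\mu_i=-\eta W^{-k}$.
\item For $k=0,\ldots,r-1$, the \emph{switch} $Y_k$ lies in $[0,h_k]$, where $h_k=2n_0W^{-k-1}$, with $\mu_i=h_ke^{-(r-k)\ell}$.
\end{itemize}
If groups $1,\ldots,k$ vanish and $Y_k=h_k$, then the sum is nonnegative whatever the other variables are. The same holds if all groups vanish. Under the two-point distributions on the endpoints, each of these $r+1$ scenarios has probability $e^{-r\ell}$.

\begin{lemma}\label{lem:true}
With prescribed or upper bounded means, $e^{-r\ell}\leqslant\rho_n\leqslant17\cdot2^rn_0e^{-r\ell}$.
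\end{lemma}
\Proof
Only the upper bound remains to be proved. Call group $k$ \emph{intact} if its sum is at least $-W^{-k}/2$. The product of the $1+W^kX_i$ over the group is then at least $1/2$, so this event has probability at most $2(1-\eta)^{n_0}=2e^{-\ell}$.

Suppose that $S$ occurs and that group $k+1$ is the first one which is not intact. The switches then sum to more than $W^{-k-1}/2$. As $\sum_{j>k}h_j\leqslant W^{-k-1}/4$, we get $Y_0+\cdots+Y_k\geqslant W^{-k-1}/4$. This sum has mean at most $2h_ke^{-(r-k)\ell}$, because $We^{-\ell}\leqslant1/2$. By Markov's inequality and independence,
\[
\rho_n\leqslant(2e^{-\ell})^r+\sum_{k=0}^{r-1}(2e^{-\ell})^k\,16n_0e^{-(r-k)\ell},
\]
which gives the result.
\Halmos

\subsection{Eliminating one term per group.}

From now on, functions are restricted to the endpoints of the intervals. We write $p$ for the two-point distributions with means $\mu_i$, and for their products. Under $p$, the point $\zero$ has probability $e^{-\ell/M}$ in a block and $e^{-\ell}$ in a group. Let $\pi$ be a second feasible product distribution on the endpoints of each block, to be chosen in Section~\ref{sec:apply}.

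Let $f$ be a function of some blocks and of the switches, and let $\sigma$ be a distribution of the switches. We denote by $\|f\|_\sigma$ the largest value of $\E|f|$ when each block follows either $p$ or $\pi$ and the switches follow $\sigma$, all independently. We write $\|f\|$ when $\sigma=p$. In particular, $\|H\|$ is a lower bound on the objective in~\eqref{eq:H}.

A function of rank at most $r$ can be written as
\begin{equation}\label{eq:normal}
f=\sum_{j=1}^{r'}F_j(y)\prod_BV_{jB}(x_B),\qquad r'\leqslant r,\qquad\E_p|V_{jB}|=1,
\end{equation}
where $B$ runs over the blocks, $y$ denotes the switches, and all factors are product-functions. Fix $0<\theta\leqslant1/(2r)$. We say that term $j$ \emph{bets} on block $B$ if $\E_\pi|V_{jB}|^{1/2}\leqslant\theta$. Lemma~\ref{lem:bets} shows that if every term bets often, then $f$ is small under $\pi$, whatever the cancellations.

\begin{lemma}\label{lem:bets}
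Let $m$ be an integer. If each term in~\eqref{eq:normal} bets on at least $m+r$ blocks, then for every $\sigma$,
\[
\E_{\pi\otimes\sigma}|f|^{1/2}\leqslant(2r\theta)^m\|f\|_\sigma^{1/2}.
\]
\end{lemma}
\Proof
For $m\leqslant0$, this follows from Jensen's inequality. For $m\geqslant1$, we argue by induction. Choose distinct blocks $B_1,\ldots,B_{r'}$ such that term $j$ bets on $B_j$, and write $V_j=V_{jB_j}$. Let $D_j$ integrate out block $B_j$ against the signed measure $\sign(V_j)\,dp$, and let $Q_jf=V_j\cdot D_jf$. The operators $Q_j$ act on different blocks, so they commute. Moreover, $Q_j$ fixes term $j$. Hence $\prod_j({\rm Id}-Q_j)f=0$, and expanding gives
\[
|f|^{1/2}\leqslant\sum_{\emptyset\neq E\subset\{1,\ldots,r'\}}|f_E|^{1/2}\prod_{j\in E}|V_j|^{1/2},\qquad f_E=\Big(\prod_{j\in E}D_j\Big)f.
\]
The function $f_E$ has the form~\eqref{eq:normal}, with the same factors on the remaining blocks. Each of its terms bets on at least $m-|E|+r$ of them, and $\|f_E\|_\sigma\leqslant\|f\|_\sigma$. By independence and induction,
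\[
\E_{\pi\otimes\sigma}|f|^{1/2}\leqslant\sum_{k=1}^r\binom rk\theta^k(2r\theta)^{m-k}\|f\|_\sigma^{1/2}\leqslant(e^{1/2}-1)(2r\theta)^m\|f\|_\sigma^{1/2},
\]
and $e^{1/2}-1<1$.
\Halmos

Each group must therefore have a term which rarely bets on it. Such a term can be removed at a small cost.

\begin{proposition}\label{prop:substitution}
Let $m\geqslant1$ be an integer and $(2r\theta)^{2m}\leqslant\varepsilon\leqslant1$. Assume that $|U(\zero)|\leqslant\varepsilon e^\ell$ for every product-function $U=\prod_BV_B$ of a group, normalized as in~\eqref{eq:normal}, that bets on fewer than $m+r$ blocks. Then
\[
\rk\geqslant\frac{e^{-r\ell}}{r^22^r\varepsilon}.
\]
\end{proposition}
\Proof
For $j<r$, let $\sigma_j$ be the distribution $p$ of the switches conditioned on $Y_j=h_j$, and let $\sigma_r=p$. Let $\pi_j$ be the distribution under which groups $1,\ldots,j$ equal $\zero$, the other groups follow $\pi$, and the switches follow $\sigma_j$. Then $\pi_j(S)=1$. If $f$ depends only on the switches and on groups $k+1,\ldots,r$, then
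\begin{equation}\label{eq:density}
\forall j\geqslant k,\quad\E_{\pi_j}|f|\leqslant e^{(j-k)\ell}\|f\|_{\sigma_j}\leqslant e^{(r-k)\ell}\|f\|.
\end{equation}
Let $H\geqslant\one_S$ have rank at most $r$. Put $\Gamma=e^{r\ell}\|H\|$ and $\delta=(2^r\Gamma\varepsilon)^{1/2}$. It suffices to show that $\delta\geqslant1/r$, so suppose that $\delta<1/r$. For $k=0,\ldots,r$, we construct a function $H_k$ of the switches and of groups $k+1,\ldots,r$, of rank at most $r-k$, such that
\begin{equation}\label{eq:induction}
e^{(r-k)\ell}\|H_k\|\leqslant2^k\Gamma
\qquad\text{and}\qquad
\forall j\geqslant k,\quad\E_{\pi_j}|H_k|^{1/2}\geqslant1-k\delta.
\end{equation}
For $k=r$ this is a contradiction, since $H_r=0$ and $1-r\delta>0$.

Take $H_0=H$, and suppose that $H_k$ is constructed for some $k<r$. If all its terms bet on at least $m+r$ blocks of group $k+1$, then Lemma~\ref{lem:bets} and~\eqref{eq:density} give $\E_{\pi_k}|H_k|^{1/2}\leqslant(\varepsilon2^k\Gamma)^{1/2}\leqslant\delta<1-k\delta$. This contradicts~\eqref{eq:induction}. So some term has a factor $U$ on group $k+1$ with $\E_p|U|=1$ and $|U(\zero)|\leqslant\varepsilon e^\ell$. Integrating over that group only, define
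\[
R=U(\zero)\,\E_p\big[\sign(U(X))\,H_k(X,\cdot)\big],\qquad H_{k+1}=H_k(\zero,\cdot)-R.
\]
The chosen term cancels in $H_{k+1}$, and the other terms remain product-functions. Hence $H_{k+1}$ has rank at most $r-k-1$. Next, $\|H_k(\zero,\cdot)\|\leqslant e^\ell\|H_k\|$ and $\|R\|\leqslant\varepsilon e^\ell\|H_k\|$, which gives the first part of~\eqref{eq:induction} at step $k+1$. Finally, let $j\geqslant k+1$. By~\eqref{eq:density}, $\E_{\pi_j}|R|\leqslant\varepsilon2^k\Gamma\leqslant\delta^2$. Group $k+1$ equals $\zero$ under $\pi_j$, so
\[
\E_{\pi_j}|H_{k+1}|^{1/2}\geqslant\E_{\pi_j}|H_k|^{1/2}-\E_{\pi_j}|R|^{1/2}\geqslant1-(k+1)\delta.
\]
This completes the induction.
\Halmos

\subsection{Applications to upper bounded and prescribed means.}\label{sec:apply}

It remains to check the assumption of Proposition~\ref{prop:substitution}, which concerns a single product-function.

\begin{theorem}\label{th:lower}
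Fix $r\geqslant1$. In Hoeffding's setting, there are sequences of instances with $L\to\infty$ and $n=O(L^3)$ such that:
\begin{enumerate}
\item with upper bounded means, $\rk\geqslant c_rL^{-3}\rho_n^{1-1/r}$, where $c_r>0$ depends only on $r$;
\item with prescribed means, $\rk\geqslant\rho_n^{1-1/(8r)+o(1)}$.
\end{enumerate}
\end{theorem}
\Proof
We let $\ell\to\infty$. In both cases $n_0=O(\ell^3)$, so that $e^\ell\geqslant2W$ eventually, and $L=r\ell+O(\log\ell)$ by Lemma~\ref{lem:true}. Write a block factor as $V=\prod_iv_i$, with $\E_p|v_i|=1$. Let $z_i$ be the value of $|v_i|$ at the left endpoint, so that
\begin{equation}\label{eq:unit}
(1-\eta)|v_i(0)|+\eta z_i=1.
\end{equation}
In particular, $|V(\zero)|\leqslant e^{\ell/M}$ on every block.

1. With upper bounded means, the Dirac mass at the left endpoints is feasible, and we take it as $\pi$. Choose $M=r\ell$, $N=4\ell^2$, $m=1$ and $\theta=e^{-\ell/2}/(2r)$. On a block without a bet, $\prod_iz_i>\theta^2\geqslant e^{-2\ell}$ for large $\ell$. By~\eqref{eq:unit} and the arithmetic--geometric mean inequality, $|V(\zero)|^{1-\eta}\prod_iz_i^\eta\leqslant1$. Since $\eta/(1-\eta)=e^{\ell/n_0}-1\leqslant2\ell/n_0$, we obtain
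\[
\log|V(\zero)|\leqslant\frac{2\ell\eta}{1-\eta}\leqslant\frac{4\ell^2}{n_0}=\frac1M.
\]
If $U$ bets on at most $r$ blocks, then $\log|U(\zero)|\leqslant r\ell/M+1=2$. Proposition~\ref{prop:substitution} applies with $\varepsilon=e^{2-\ell}$, and gives $\rk\geqslant e^{-(r-1)\ell}/(e^2r^22^r)$. We conclude by Lemma~\ref{lem:true}.

2. With prescribed means, we take $\pi=p$. Choose $\ell=m^2$, $M=2m+r$, $N=\ell$ and $\theta=e^{-N\eta/8}$. Then $N\eta\sim m/2$, and $2r\theta\leqslant1$ for large $m$. Using $(1-\sqrt z)^2\geqslant1/2-z$, we have
\[
\big(\E_p|v_i|^{1/2}\big)^2=\Big(1-\tfrac12\E_p\big[(1-|v_i|^{1/2})^2\big]\Big)^2\leqslant e^{-\eta(1-\sqrt{z_i})^2}\leqslant e^{\eta z_i-\eta/2}.
\]
By~\eqref{eq:unit}, $|v_i(0)|\leqslant e^{-\eta z_i}/(1-\eta)$. Multiplying over a block gives $|V(\zero)|(\E_p|V|^{1/2})^2\leqslant e^{\ell/M}\theta^4$. So $|V(\zero)|\leqslant e^{\ell/M}\theta^2$ on a block without a bet. If $U$ bets on fewer than $m+r$ blocks, there are at least $m$ blocks without a bet, and $|U(\zero)|\leqslant e^\ell\theta^{2m}$. Proposition~\ref{prop:substitution} applies with $\varepsilon=(2r\theta)^{2m}=e^{-\ell/8+o(\ell)}$, which gives the claim.
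\Halmos

Theorems~\ref{th:free} and~\ref{th:lower}, together with Proposition~\ref{prop:one}, answer our question.

\begin{corollary}\label{coro:main}
Let $\gamma_r=\lim_{a\to0}\inf\{\log\rk/\log\rho_n,\ 0<\rho_n\leqslant a\}$, where the infimum runs over all instances of Hoeffding's setting, with any number of variables. With upper bounded means,
\[
\gamma_r=1-\frac1r\qquad\text{for every }r\geqslant1.
\]
With prescribed means, $\gamma_1=0$ and $1-1/r\leqslant\gamma_r\leqslant1-1/(8r)$.
\end{corollary}

\begin{remark}
The fraction in Theorem~\ref{th:general} is also optimal when each $\Px_i$ is defined by one moment equality. In the first family of instances, replace each interval $[a_i,a_i']$ by $(-\infty,a_i']$, and its constraint by $\E|X_i-a_i|=\mu_i-a_i$. Then $\max(X_i,a_i)$ satisfies the former constraint and $p$ remains feasible, so Lemma~\ref{lem:true} still holds. The Dirac mass at $a_i$ is a limit in total variation of feasible distributions, obtained by placing a small mass far to the left. Since $H\geqslant0$, the objective in~\eqref{eq:H} is still at least $\|H\|$.
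\end{remark}

\begin{remark}
The lower bound on $\|H\|$ in Proposition~\ref{prop:substitution} only uses the rank and the conditions $\E_{\pi_j}|H|^{1/2}\geqslant1$, which involve finitely many values. By scaling and continuity, Theorem~\ref{th:lower} extends to pointwise limits of functions of rank $r$. These include all polynomials of degree less than $r$ in one linear form $a^\top x$, since they are limits of finite differences of $t\mapsto e^{ta^\top x}$.
\end{remark}

\section{Conclusion and future works.}

\paragraph{Conclusion.}
We measured the complexity of a tail bound by the tensor rank of its upper function. In the worst case, rank $r$ proves exactly the fraction $1-1/r$ of the optimal exponent. This holds for arbitrary constraints when $L$ is large compared with $\log n$, and uniformly in $n$ in Hoeffding's setting with upper bounded means. The fraction is attained by nonnegative products built from univariate problems, and cancellations do not improve it.

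\paragraph{Future works.}
With prescribed means and $r\geqslant2$, we determine $1-\gamma_r$ only up to a factor of eight. The lower-order terms also remain open: they are powers of $L$ in the exponent of the upper bounds, and logarithmic in the first part of Theorem~\ref{th:lower}. Finally, it would be useful to know whether Theorem~\ref{th:free} extends to higher-order moments on intervals, and what replaces $1/r$ when $S$ is an intersection of several half-spaces.

\appendix

\section{Dependence on the number of variables: proof for Proposition~\ref{prop:n}.}\label{app:n}

The instance is modeled on the gambler's doubling strategy. Let $Q=(2T+1)^r+1$, $n=TQ$, $w_i=(2T)^i$, $\X_i=\{-w_i,0,(T-1)w_i\}$ and $s=1$. Since $\sum_{j<i}(T-1)w_j<w_i/2$, a point lies in $S$ exactly when it has a nonzero coordinate and the last one is positive. Given that it is nonzero, a feasible variable is positive with probability $1/T$. Hence $\rho_n=1/T$.

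Suppose that $H\geqslant\one_S$ has rank at most $r$ and objective value less than $1/(2e)$. For any set of $T$ indices, there is a feasible distribution whose nonzero coordinates are exactly these indices. It gives probability $T^{-1}(1-1/T)^{T-1}\geqslant1/(eT)$ to each of the $T$ points with exactly one positive coordinate. So $H\leqslant T/2$ at all these points, and $H<1/2$ at one of them at least.

Split the indices into $Q$ consecutive intervals $C_1,\ldots,C_Q$ of length $T$. Choose $i_k\in C_k$ such that $H<1/2$ at the point which is positive at $i_k$, negative on $C_k\setminus\{i_k\}$ and zero elsewhere. Let $P_{jk}$ be the value of $H$ at the point which is positive at $i_j$, negative on $C_k\setminus\{i_k\}$ and zero elsewhere. The coordinates $i_1,\ldots,i_Q$ of this point depend only on $j$, and the others only on $k$. So the matrix $P$ has rank at most $r$. Moreover, $0\leqslant P_{jk}\leqslant T/2$, $P_{kk}<1/2$, and $P_{jk}\geqslant1$ for $j>k$.

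Equip the row space with the supremum norm. The balls of radius $1/4$ around the $Q$ rows are disjoint, and they lie in a ball of radius $T/2+1/4$. Comparing volumes gives $Q\leqslant(2T+1)^r$, a contradiction.
\Halmos

\section{Pooling the large values: proof for Theorem~\ref{th:free}.}\label{app:free}

It suffices to treat upper bounded means. After a translation, $\X_i=[0,w_i]$ and $0<\mu_i<w_i$. Adjusting $C$, we assume that $L$ exceeds a large universal constant. Set
\[
h=\lceil L\rceil,\qquad\tau=L^{1/3}\log^{2/3}L,\qquad\kappa=\log(54h^4)\leqslant\tau,\qquad D=3\sqrt{\tau L}\leqslant L.
\]
We check the assumptions of Proposition~\ref{prop:assemble} with $\Delta=2D+3$, from which the theorem follows.

\subsection{Truncation levels.}

Call $i$ \emph{rare} if $e^\tau\mu_i<w_i$. For $z>0$, let
\[
\varphi(z)=\sum_{i\text{ rare},\ w_i\geqslant z}\min\{1,e^\tau\mu_i/z\},\qquad z_0=\inf\{z>0,\ \varphi(z)\leqslant6h\}.
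\]
The function $\varphi$ is nonincreasing and left-continuous. So $\varphi(z_0+)\leqslant6h$, and $\varphi(z_0)\geqslant6h$ if $z_0>0$. Define
\[
b_i=\min\{w_i,\max(z_0,e^\tau\mu_i)\},\qquad\B_i=(b_i,\infty),\qquad\theta_i=\mu_i/b_i\in(0,1).
\]
Only the indices in $\mathcal R=\{i,\ b_i<w_i\}=\{i\text{ rare},\ w_i>z_0\}$ can take large values, and
\begin{equation}\label{eq:intensity}
\sum_{i\in\mathcal R}e^\tau\theta_i=\varphi(z_0+)\leqslant6h.
\end{equation}
Let $Y_i$ be independent variables, equal to $b_i$ with probability $\theta_i$ and to $0$ otherwise. By convexity of the exponential, and by Markov's inequality for $\lambda=\infty$, the supremum in~\eqref{eq:Lambda} is attained by $Y_i$. For each $i$, either $\theta_i\geqslant e^{-\tau}$ or $b_i\leqslant z_0$. With $\lambda^\circ=\tau/z_0\in(0,\infty]$, the cutoff is therefore inactive up to $\lambda^\circ$:
\begin{equation}\label{eq:inactive}
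\forall\lambda\leqslant\lambda^\circ,\quad\Lambda_i(\lambda)=\log\big(\theta_i+(1-\theta_i)e^{-\lambda b_i}\big).
\end{equation}

\subsection{Scores, and condition~(\ref{eq:a}).}

For $z>0$, let $m(z)$ be the smallest value of $\sum_{j\in\mathcal R\setminus F,\ w_j\geqslant z}\mu_j$ over the sets $F$ of at most $6h$ indices. This function is nonincreasing. An index $j\in\mathcal R$ with $b_j>z_0$ has $e^\tau\theta_j=1$, so by~\eqref{eq:intensity} there are at most $6h$ of them. Removing them shows that $m(z)\leqslant6he^{-\tau}z_0$. For $i\in\mathcal R$ and $b_i<z\leqslant w_i$, define
\[
c_i(z)=\log(6h^2)-\log\max\Big\{\frac{\mu_i}z,\ \frac{m(z)}z,\ e^{-L}\Big\}.
\]
The maximum is at most $6he^{-\tau}$, so $c_i\geqslant\tau$. Moreover,
\begin{equation}\label{eq:fraction}
\E_{p_i}\big[e^{c_i(X_i)}\one_{X_i>b_i}\big]\leqslant\mu_i\sup_{b_i<z\leqslant w_i}\frac{e^{c_i(z)}}z\leqslant6h^2\cdot\frac{\mu_i}{\max\{\mu_i,\ m(w_i),\ z_0e^{-L}\}}.
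\end{equation}
We claim that the last fractions sum to at most $9h^2$, which gives~\eqref{eq:a}. Each is at most one, and $|\mathcal R|\leqslant6h$ if $z_0=0$. If $z_0>0$, split $\mathcal R$ into $h$ classes according to the interval $[a,ea)$, with $a\in\{z_0e^{-1},\ldots,z_0e^{-h}\}$, that contains $\max\{m(w_i),z_0e^{-L}\}$. Apply the definition of $m$ at the smallest $w_i$ in a class. Apart from at most $6h$ indices, the $\mu_i$ in this class sum to at most $ea$. So each class contributes at most $6h+e\leqslant9h$, as claimed.

\subsection{Condition~(\ref{eq:b}): the ordinary coordinates.}

Fix $x\in S$ and write $I=I(x)$. We may assume that $I+\sum_{i\in J}c_i(x_i)\leqslant L$, since otherwise~\eqref{eq:b} holds. Then $I\leqslant L$ and $|J|\leqslant h$, and $e^{-L}$ attains the maximum in none of the scores $c_i(x_i)$. We first prove that
\begin{equation}\label{eq:ordinary}
\Prob\Big(\sum_{i\in A}Y_i\geqslant\sum_{i\in A}x_i\Big)\geqslant\tfrac12e^{-I-2D}.
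\end{equation}
For finite $\lambda\leqslant\lambda^\circ$, let $Z_i=\lambda(Y_i-b_i)-\Lambda_i(\lambda)\leqslant\tau$ and $Z=\sum_{i\in A}Z_i$. By~\eqref{eq:inactive}, $e^Z$ is the density of a product distribution $q_\lambda$. Let $\chi(z)=ze^z-e^z+1=\int_0^zve^v\,dv\geqslant0$. The function
\[
K(\lambda)=\E_{q_\lambda}[Z]=\sum_{i\in A}\E[\chi(Z_i)]
\]
is continuous, with $K(0)=0$. For $z\leqslant\tau$, we have $z^2e^z=\int_0^z(2+v)ve^v\,dv\leqslant(2+\tau)\chi(z)$. Hence ${\rm Var}_{q_\lambda}(Z)\leqslant(2+\tau)K(\lambda)$.

Suppose that $K(\lambda)=I+D$ for some such $\lambda$. The variance is then at most $4\tau L$, and Chebyshev's inequality gives $q_\lambda(I<Z<I+2D)\geqslant1/2$. On this event $Z>\Phi_\lambda(x)$, that is, $\sum_{i\in A}Y_i>\sum_{i\in A}x_i$. Undoing the change of measure proves~\eqref{eq:ordinary}.

Such a $\lambda$ exists when $z_0>0$. Indeed, a rare index with $w_i\geqslant z_0$ has $\theta_i\leqslant e^{-\tau}$ and $\lambda^\circ b_i\geqslant\tau$. At $\lambda=\lambda^\circ$, it follows that $Z_i\geqslant\tau-\log2$ when $Y_i=b_i$, so $\E[\chi(Z_i)]\geqslant\theta_i\chi(\tau-\log2)\geqslant e^\tau\theta_i$. Summing gives $K(\lambda^\circ)\geqslant\varphi(z_0)-|J|\geqslant5h\geqslant I+D$.

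If $z_0=0$ and no such $\lambda$ exists, then $-\sum_{i\in A}\log\theta_i=\lim_{\lambda\to\infty}K(\lambda)\leqslant I+D$. The event that $Y_i=b_i$ for all $i\in A$ then proves~\eqref{eq:ordinary}.

\subsection{Condition~(\ref{eq:b}): reproducing the large values.}

Set $Y_i=0$ for $i\in J$. By~\eqref{eq:intensity}, the probability that more than $h$ of the $Y_i$, $i\in\mathcal R$, are nonzero is at most $(6he^{-\tau})^h\leqslant e^{-3L}/4\leqslant e^{-I-2D}/4$. Obtain $\tilde Y$ from $Y$ by resetting each $Y_i$, $i\in\mathcal R$, to zero independently with probability $1/h$. Let $\mathcal E$ be the event that $\sum_i\tilde Y_i\geqslant\sum_{i\in A}x_i$ and that at most $h$ of the $\tilde Y_i$, $i\in\mathcal R$, are nonzero. Since $(1-1/h)^h\geqslant1/4$, inequality~\eqref{eq:ordinary} gives $\Prob(\mathcal E)\geqslant e^{-I-2D}/16$.

For $l\in J$ and $i\in\mathcal R$ with $w_i\geqslant x_l$, draw further independent variables $\xi_{il}$, equal to $x_l$ with probability $\min\{1,\mu_i/(h^2x_l)\}$ and to $0$ otherwise. Let $X_i$ be the maximum of $\tilde Y_i$ and of those $\xi_{il}$ that are defined. The $X_i$ are independent and lie in $[0,w_i]$. They are feasible, since $X_i=Y_i$ outside $\mathcal R$, and $\E[X_i]\leqslant(1-1/h)\mu_i+|J|\mu_i/h^2\leqslant\mu_i$ on $\mathcal R$.

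Condition on a value of $\tilde Y$ in $\mathcal E$, and consider the indices $l\in J$ in turn. We look for a \emph{carrier} of $l$, that is, an index $i$ with $\xi_{il}=x_l$ such that either $i=l$ or $i\notin F$. Here $F$ consists of $J$, the indices in $\mathcal R$ with $\tilde Y_i\neq0$, and the carriers already chosen, so that $|F|\leqslant3h$. Let $a=\max\{\mu_l,m(x_l)\}/(h^2x_l)\leqslant1$. By the definition of $m$, a carrier exists with conditional probability at least $1-e^{-a}\geqslant a/2\geqslant e^{-c_l(x_l)}$.

The carriers are distinct, and $\tilde Y$ vanishes on them. So if every $l\in J$ has a carrier, then $\sum_iX_i\geqslant\sum_i\tilde Y_i+\sum_{l\in J}x_l\geqslant s$. Therefore,
\[
e^{-L}=\rho_n\geqslant\frac1{16}\exp\Big(-I-2D-\sum_{l\in J}c_l(x_l)\Big),
\]
which implies~\eqref{eq:b} with $\Delta=2D+3$.
\Halmos

\end{document}
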